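# An Approximation Scheme for Maximum Quartet Consistency on Sparse Non-Random Designs with Randomly Placed Taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

Given quartet trees taken from an unknown phylogeny on $n$ taxa, maximum quartet consistency asks for a tree that agrees with as many of them as possible. Approximation schemes are known for inputs of size $\Theta(n^4)$, and for sparse inputs whose four-taxon sets are sampled uniformly at random.

We show that the sets need not be random. An adversary may choose both the shape of the tree and the *design*, that is, the family of four-taxon sets, provided that the taxa are then placed on the leaves uniformly at random. Our algorithm runs in time polynomial in the input size and in $1/\epsilon$. For some $C=\mathrm{poly}(1/\epsilon)$, its output agrees with the phylogeny on an expected $1-\epsilon$ fraction of the sets in each of the following cases:

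- any design of at least $Cn^2\log^2 n$ distinct sets;
- any design of at least $Cn\log^3 n$ distinct sets in which no two taxa each have more than a $1/(C\log n)$ fraction of their sets in common with the other;
- any nearly regular design whose pair degrees are at most $1/C$ times its average degree. Such a design can have $O(Cn)$ sets.

The algorithm tolerates symmetric random errors at any fixed known rate below $2/3$, together with a $\mathrm{poly}(\epsilon)$ fraction of adversarial errors. If a design of the third kind also covers the pairs of taxa quasirandomly, we recover the phylogeny to within expected quartet distance $\epsilon$. Uniform samples of linear size are a special case.

**keywords:** phylogenetic reconstruction, quartet amalgamation, approximation scheme, semirandom models.

## 1 Introduction

Evolutionary trees can be inferred far more reliably on a few taxa than on many. Supertree methods therefore infer many small trees and then combine them. For unrooted trees the smallest useful pieces are *quartets*, which are trees on four taxa. Finding a tree that agrees with as many given quartets as possible is the *maximum quartet consistency* problem (MQC).

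In the worst case the problem is hard. Deciding whether all the quartets can be satisfied is NP-complete [17]. A random tree satisfies a third of them, and under the Unique Games Conjecture no efficient algorithm does noticeably better, even on nearly consistent inputs [5]. There are approximation schemes for inputs of size $\Theta(n^4)$ [10, 14], but that many quartets are seldom available.

Snir and Yuster [15] reached sparse inputs by assuming that the quartets are sampled uniformly from an unknown tree. They gave an approximation scheme for samples of size $\Omega(n^2\log n)$, and pointed out that the sampling assumption is the price of the lower density. Arvanitakis, Chatziafratis, Luo and Makarychev [3] reduced the sample size to $O(n)$, allowed random errors, and recovered the tree itself up to small quartet distance. Both running times contain a factor $(1/\epsilon)^{O(1/\epsilon)}$, and both proofs rely on the four-taxon sets being independent and uniform.

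Data are rarely collected in this way. Which taxa can be compared depends on which genes were sequenced and on how the work was divided. Some taxa are used far more often than others, and large groups of taxa may never meet. It is therefore natural to ask how much of the sampling assumption is needed.

Our main result is that, for a very broad class of designs, it is enough for the design to be *oblivious to the positions of the taxa in the tree*. Both the design and the shape of the tree are chosen by an adversary, and only the assignment of taxa to leaves is random. Within a logarithmic factor of the density of [15], we obtain an approximation scheme for every design without repetitions. Under conditions on degrees alone, the density goes down to $O(n)$. We assume no expansion or connectivity, and the running time is polynomial in $1/\epsilon$.

The corresponding model for ranking from pairwise comparisons was studied by Pananjady, Mao, Muthukumar, Wainwright and Courtade [12]. There, an item can be located by counting its wins. Quartets offer no such count, since each taxon of a quartet is always paired with exactly one other. Guruswami, Hsieh, Kothari and Manohar [8] solve planted Boolean constraint satisfaction problems of arity $k$ on arbitrary hypergraphs with $\tilde O(n^{k/2})$ constraints. They use fresh random negations in every constraint. An error-free input in our model has no such randomness, since a single permutation determines all of its quartets.

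### 1.1 Preliminaries

A *phylogenetic tree* on a set $V$ of $n\ge4$ taxa is an unrooted tree with internal degrees 3 and with leaves labeled bijectively by $V$. It induces the quartet $ab|cd$ if the path from $a$ to $b$ is disjoint from the path from $c$ to $d$. The *quartet distance* of two trees is the fraction of four-element subsets of $V$ on which they induce different quartets.

A *design* $H$ is a list of $m$ four-element subsets of $V$, called *blocks*. It is *simple* if no block is repeated. For a set or tuple $S$ of taxa, let $N(S)$ be the number of blocks containing $S$. Let $D=4m/n$ be the average of the degrees $N(x)$.

**The model.** Fix a design and an unlabeled tree. The phylogeny $T$ is obtained by labeling the leaves uniformly at random. The algorithm receives one *report*, a quartet, for each block. The reports are *$(\eta,\gamma)$-noisy* if they are produced in two steps.

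1. Independently for each block, the report is the quartet of $T$ with probability $1-\eta$, and each of the other two quartets with probability $\eta/2$.
2. An adversary who sees $T$ and the reports changes at most $\gamma m$ of them, in expectation.

The rate $\eta<2/3$ is known to the algorithm, and we put $\theta=1-3\eta/2$. Error-free reports are a special case. For any fixed phylogeny, an experimenter can enforce the random labeling by assigning the taxa to the positions of the design at random.

**Definition 1.** Let $0<\gamma<1$ and $g=\gamma/\ln n$. Two taxa $x,y$ are *twins* if $N(x,y)>g\max\{N(x),N(y)\}$. A block $e$ is *$\gamma$-good* if at least one of the following holds.

- **(G1)** $N(x)\le\gamma^{-1/6}D$ and $N(x,y)\le\gamma D$ for all distinct $x,y\in e$.
- **(G2)** $N(x)\ge g^{-3}N(e)$ for all $x\in e$, and $e$ is not the union of two pairs of twins.

**Theorem 1.1.** *There are an absolute constant $c_1$ and a randomized algorithm, running in time $\mathrm{poly}(n,m,1/\epsilon,1/\theta)$, with the following property. Let $0<\epsilon\le1/2$ and $\gamma=(\epsilon\theta)^{c_1}$. For every design and every tree shape, given $(\eta,\gamma)$-noisy reports from the randomly labeled tree $T$, the algorithm outputs a tree $T^*$ such that the expected number of $\gamma$-good blocks on which $T^*$ and $T$ differ is at most $\epsilon m$.*

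The expectation is over the labeling, the errors, and the coins of the algorithm.

**Corollary 1.2.** *In the setting of Theorem 1.1, $T^*$ agrees with $T$ on at least $(1-2\epsilon)m$ blocks in expectation in each of the following cases.*

*(a) $H$ is simple and $m\ge\gamma^{-4}n^2\ln^2n$.*

*(b) $H$ is simple, has no twins, and $m\ge\gamma^{-4}n\ln^3n$.*

*(c) $N(x)\le\gamma^{-1/6}D$ and $N(x,y)\le\gamma D$ for all distinct taxa $x,y$.*

On error-free inputs this is a fully polynomial approximation scheme for MQC. Case (c) includes every regular design of degree $\lceil1/\gamma\rceil$ in which two blocks share at most one taxon.

These designs may be disconnected, so they need not determine $T$ even approximately. For reconstruction it suffices to add a condition on pairs of taxa. Call $H$ *$\gamma$-uniform* if for all $A,B\subseteq V$,
$$\Big|\frac1{12m}\sum_{x\in A,\;y\in B,\;x\ne y}N(x,y)-\frac{|A||B|}{n^2}\Big|\le\gamma .$$

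**Theorem 1.3.** *There is an absolute constant $c_2$ such that the following holds for $0<\epsilon\le1/2$ and $\gamma=(\epsilon\theta)^{c_2}$. Suppose that $H$ is $\gamma$-uniform and that all but $\gamma^{1/12}m$ of its blocks satisfy (G1). From $(\eta,\gamma)$-noisy reports of a randomly labeled tree $T$ of any shape, one can compute in time $\mathrm{poly}(n,m,1/\epsilon,1/\theta)$ a tree whose expected quartet distance from $T$ is at most $\epsilon$.*

We check in Section 4.4 that this covers uniform samples of linear size from any fixed labeled tree.

The algorithm has two stages. In the first, we estimate for almost every good block how three of its taxa divide the leaves of $T$. These numbers are conditional expectations of the reports, and we obtain them by least squares over matrices of bounded max-norm [16]. The main point is that the random labeling alone makes this regression accurate. In the second stage, each estimate yields a demand that two taxa share a clade of a specified size while the other two stay outside it. Clade sizes are invariant under the symmetries of the tree, so estimates from distant parts of the design never have to be aligned. We meet the demands by clustering at each size.

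The rest of the paper is organized as follows. Section 2 contains the facts we need about trees, and Section 3 analyzes the regression. Section 4 gives the algorithm and proves the results above. Section 5 discusses the assumptions.

## 2 Masses in a tree

In this section the tree is fixed and the labels play no role. The *mass* of a set $X$ of leaves is $\mu(X)=|X|/n$. A *random quadruple* is a uniformly chosen list of four distinct leaves. Given the other three, each of its members lies in a prescribed set $X$ with probability at most $4\mu(X)$.

A *side* is the set of leaves on one side of an edge. Root the tree in the middle of an edge whose smaller side is as large as possible, and let $L_1,L_2$ be the two sides of that edge. A *clade* is the set of leaves below a vertex. Let $h(x,y)$ be the mass of the smallest clade containing $x$ and $y$. We have:
$$\text{every side of mass less than }1/2\text{ is a clade.}\tag{1}$$
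Indeed, a side that is not a clade properly contains $L_1$ or $L_2$. If its mass were below $1/2$, its edge would be more balanced than the root edge.

### 2.1 Cells

The following is the leaf partition of Snir and Yuster [15]; see also [10]. We recall the proof.

**Lemma 2.1.** *For $1/n\le\kappa\le1$, the leaves can be partitioned into at most $12/\kappa$ cells, each of mass at most $\kappa$, so that the quartet of four leaves in four different cells depends only on their cells.*

*Proof.* Visit the internal vertices from the bottom up. Mark a vertex if at least $\kappa n/2$ leaves below it have no marked ancestor yet. Then mark the root and all lowest common ancestors of marked vertices. At most $2(2/\kappa+1)$ vertices are marked. The cells are the leaf sets of the components left after deleting them. There are at most two components per marked vertex, and each has at most $\kappa n$ leaves.

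Each component is joined to the rest of the tree by at most two edges. Hence replacing a leaf by another leaf of its cell does not change its quartet with three leaves outside the cell. $\square$

### 2.2 Profiles

Three distinct leaves $a,b,c$ meet at a unique internal vertex, whose removal leaves three branches. Write $\mu(a;bc)$ for the mass of the branch containing $a$. The three masses form the *profile* of the triple. A fourth leaf $d$ lies in the branch of $a$ exactly when $ad|bc$.

Put $\rho_{ab}(c)=\mu(a;bc)-\mu(b;ac)$. The next lemma shows that two profiles determine a quartet in a stable way.

**Lemma 2.2.** *The difference $\rho_{ab}(c)-\rho_{ab}(d)$ is zero if $ab|cd$, negative if $ac|bd$, and positive if $ad|bc$. For a random quadruple, its absolute value lies in $(0,t]$ with probability $O(t)$.*

*Proof.* Let $B_1,B_2,\dots$ be the branches hanging off the path from $a$ to $b$, in order. The function $\rho_{ab}$ is constant on each of them. From $B_i$ to $B_j$, where $i<j$, it increases by
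$$\mu(B_i\cup\dots\cup B_{j-1})+\mu(B_{i+1}\cup\dots\cup B_j).$$
This gives the first claim. It also shows that for fixed $a,b,c$, the leaves $d$ in the second claim have total mass at most $2t$. $\square$

With the same notation, define $W(a,b)=\sum_i\mu(B_i)^2$, and put $W(a,a)=1$. For $a\ne b$ this is, up to $O(1/n)$, the probability that $ab|cd$ for random $c,d$. This statistic also underlies [3]. It is essentially the quartet metrization studied by Rhodes [13], so the four-point property in the next lemma is known. We also need a bound on its margin.

**Lemma 2.3.** *If $ab|cd$, then $W(a,c)+W(b,d)=W(a,d)+W(b,c)$, and $W(a,b)+W(c,d)$ exceeds this common value by some $\Gamma>0$. For a random quadruple, $\Pr[\Gamma\le t^2]=O(t)$.*

*Proof.* Let $u$ be the meeting vertex of $a,b,c$, and let $u'$ be that of $a,c,d$. Let $x_a,x_b$ be the masses of the branches of $a,b$ at $u$, and let $x_c,x_d$ be those of $c,d$ at $u'$. Let $y_1,y_2,\dots$ be the masses of the branches strictly between $u$ and $u'$, and put $Y=\sum_i y_i$.

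The branches hanging off the four outer paths contribute the same amount $S_0$ to all three sums. Thus
$$W(a,b)+W(c,d)=S_0+(x_c+x_d+Y)^2+(x_a+x_b+Y)^2,$$
while each of the other two sums equals $S_0+x_a^2+x_b^2+x_c^2+x_d^2+2\sum_i y_i^2$.

So $\Gamma$ is a sum of two expressions $(\sum_i z_i)^2-\sum_i z_i^2$, one for the list $(x_a,x_b,y_1,\dots)$ and one for the list $(x_c,x_d,y_1,\dots)$. Each expression is at least $(\sum_i z_i-\max_i z_i)^2$, which is positive.

Suppose that $\Gamma\le t^2$. Then in each list the entries other than a largest one sum to at most $t$. Call a branch *light* if its mass is at most $t$. After exchanging names within each pair if necessary, $b$ and $c$ lie, in this order, in light branches off the path from $a$ to $d$. Moreover, the light branches between them have total mass at most $2t$. For fixed $a,b,d$, the leaves $c$ with this property have mass at most $3t$. A union bound over the 24 ways to name the quadruple completes the proof. $\square$

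### 2.3 From profiles to clades

Let $\delta\le1/100$, with $1/\delta$ a multiple of 4. The *levels* are $\delta,2\delta,\dots,3/4$.

**Definition 2.** A *demand* is a tuple $(\lambda;a,b;c,d)$ consisting of a level and four distinct leaves. Its quartet is $ab|cd$. It is *correct* if $h(a,b)\le\lambda<\min\{h(a,c),h(a,d)\}$. It is *safe* if $h(a,b)\le\lambda+4\delta$ or $\lambda=3/4$.

**Lemma 2.4.** *There is an efficient rule that takes a quartet, together with estimates in $[0,1]$ for the profile of one of its triples, and returns a demand with that quartet. Suppose the quartet is the true one and the estimates are accurate to within $\delta$. Then the demand is safe. It is also correct, unless the four leaves belong to a fixed exceptional family, which contains a random quadruple with probability $O(\delta)$.*

*Proof.* We first define a set $K$ of leaves. If $\mu(L_1),\mu(L_2)\ge1/2-8\delta$, then the clades of mass at least $1/2-8\delta$ inside $L_i$ form a chain. Let $L_i'$ be the smallest of them, and let $K$ be the complement of $L_1'\cup L_2'$. Otherwise let $K=\emptyset$. In both cases $\mu(K)\le16\delta$.

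Four leaves are *exceptional* if one of them lies in $K$, or if three of them satisfy
$$h(x,y)<h(x,z)\le h(x,y)+10\delta.\tag{2}$$
For fixed $x,y$, the leaves $z$ satisfying (2) have mass at most $10\delta$. So a random quadruple is exceptional with probability $O(\delta)$.

Name the leaves so that the triple is $b,c,d$ and the quartet is $ab|cd$. Let $X_b,X_c,X_d$ be the three branches of the triple, so that $a\in X_b$. Let $x$ be the estimate of $\mu(X_b)$. The rule has four cases.

*Case 1: $x>1/2+7\delta$.* Return $(\lambda;c,d;a,b)$, where $\lambda$ is the least level that is at least $1-x+\delta$. By (1), $X_c\cup X_d$ is a clade, and it is the smallest one containing $c$ and $d$. Hence $h(c,d)\le\lambda<h(c,d)+3\delta$, and the demand is safe. Both $h(c,a)$ and $h(c,b)$ exceed $h(c,d)$, so the demand is correct unless (2) occurs.

*Case 2: $|x-1/2|\le7\delta$.* Return $(3/4;a,b;c,d)$, which is safe by definition. Both $X_b$ and $X_c\cup X_d$ have mass at least $1/2-8\delta$, and therefore so do $L_1$ and $L_2$. One of $X_b$ and $X_c\cup X_d$ is a clade, and it lies between $L_i'$ and $L_i$ for some $i$. If the four leaves avoid $K$, it follows that the root separates $a,b$ from $c,d$. Since $\mu(L_1),\mu(L_2)\le3/4$, the demand is then correct.

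In the two remaining cases $x<1/2-7\delta$. Then $X_b$ is a clade, so $h(a,b)\le\mu(X_b)$. Every clade properly containing $X_b$ contains $X_c$ or $X_d$. Hence
$$h(b,c),\,h(b,d)\ \ge\ \mu(X_b)+\min\{\mu(X_c),\mu(X_d)\}.\tag{3}$$

*Case 3: the estimates of $\mu(X_c)$ and $\mu(X_d)$ are both at least $5\delta$.* Return $(\lambda;b,a;c,d)$, where $\lambda$ is the least level that is at least $x+\delta$. Then $\mu(X_b)\le\lambda<\mu(X_b)+3\delta$. The demand is safe, and it is correct by (3).

*Case 4: one of these estimates, say that of $\mu(X_c)$, is below $5\delta$.* Let $\lambda_0$ be the largest multiple of $\delta$ that is at most $x-2\delta$, and return $(\max\{\lambda_0,\delta\};b,a;c,d)$. Since $\mu(X_b)-4\delta<\lambda_0<\mu(X_b)$, the demand is safe.

The side $X_b\cup X_c$ has mass below $1/2$, so it is a clade. Therefore $h(a,b)<h(b,c)<\mu(X_b)+6\delta$. Unless (2) occurs, this gives $h(a,b)<\mu(X_b)-4\delta<\lambda_0$. The returned level is then $\lambda_0$, and the demand is correct by (3). $\square$

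## 3 Averaging over hidden taxa

Fix $\kappa$ with $1/\kappa$ an integer. Apply Lemma 2.1 to the unlabeled tree, and number the cells $1,\dots,k$, where $k=12/\kappa$ and empty cells are allowed. Throughout this section we assume that
$$\frac{k^2}{\theta}\Big(\gamma^{1/12}+\sqrt{k/n}\Big)\le\kappa.\tag{4}$$
In particular, $1/n\le\kappa$ and $\gamma/\theta\le\kappa$. All constants in $O(\cdot)$ are absolute.

A *task* consists of a set $F$ of ordered blocks of $H$, so that $|F|\le24m$, and two nonempty proper subsets $I,J$ of the positions $\{1,2,3,4\}$. The *row* $R(e)$ and the *column* $C(e)$ of $e\in F$ are its subtuples in positions $I$ and $J$. Positions outside $I\cup J$, and the taxa in them, are *hidden*. Tasks are always chosen from $H$ alone.

**Definition 3.** A task is *admissible* if one of the following holds.

- **(A1)** $I=\{1\}$, $J=\{2\}$, and every block of $F$ satisfies (G1).
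- **(A2)** For every $e\in F$ and $S\in\{R(e),C(e)\}$, we have $N(S)\ge1/g$, and $N(S\cup\{z\})\le gN(S)$ for every hidden taxon $z$ of $e$.

For real numbers $\alpha=(\alpha_e)_{e\in F}$ define the seminorm
$$\|\alpha\|_\square=\max_{u,w}\sum_{e\in F}\alpha_e\,u(R(e))\,w(C(e)),$$
where $u$ and $w$ assign signs $\pm1$ to the rows and to the columns.

We use three standard inequalities.

1. *Grothendieck's inequality* (see [2]). For vectors $u_R,w_C$ of length at most 1, we have $|\sum_e\alpha_e\langle u_{R(e)},w_{C(e)}\rangle|\le2\|\alpha\|_\square$.
2. *The maximal inequality.* Let the $\xi_i\in[-1,1]$ be independent with mean zero, and let $\mathcal V$ be a finite set of vectors of length at most $r$. Then $\mathbb E\max_{v\in\mathcal V}\sum_i\xi_iv_i\le r\sqrt{2\ln|\mathcal V|}$.
3. *The matrix Khintchine inequality* [18, Theorem 4.1.1]. Let the $M_z$ be $d_1\times d_2$ matrices such that $\sum_z M_zM_z^{\mathsf T}$ and $\sum_z M_z^{\mathsf T}M_z$ have operator norm at most $v$. For independent uniform signs $\xi_z$, we have $\mathbb E\|\sum_z\xi_zM_z\|\le\sqrt{2v\ln(d_1+d_2)}$.

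### 3.1 Rows and columns cannot predict hidden taxa

**Lemma 3.1.** *Fix an admissible task and a hidden position, and let $z(e)$ be the taxon of $e$ in that position. Let $|\alpha_e|\le1$ be fixed numbers, and let $(\xi_z)_{z\in V}$ be independent uniform signs. Then*
$$\mathbb E\,\big\|(\alpha_e\xi_{z(e)})_e\big\|_\square=O(\gamma^{1/12})\,m.$$

*Proof.* By splitting $F$ into 24 parts, we may assume that it contains at most one ordering of each block.

Suppose first that (A2) holds. Let $M_z$ be the matrix whose $(R,C)$ entry is the sum of $\alpha_e/\sqrt{N(R)N(C)}$ over all $e$ with row $R$, column $C$ and $z(e)=z$. For given $z$ and $C$, at most $gN(C)$ members of $F$ have $z(e)=z$ and $C(e)=C$. So for any vector $y$, the Cauchy–Schwarz inequality gives
$$\sum_z\|M_z^{\mathsf T}y\|^2\le g\sum_{e\in F}\frac{y_{R(e)}^2}{N(R(e))}\le g\|y\|^2 .$$
The same bound holds with rows and columns exchanged. There are at most $n^3$ rows and $n^3$ columns, so
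$$\mathbb E\Big\|\sum_z\xi_zM_z\Big\|\le\sqrt{2g\ln(2n^3)}\le\sqrt{8\gamma}.$$
The sum defining the seminorm is the bilinear form of $\sum_z\xi_zM_z$ on the vectors $(u(R)\sqrt{N(R)})_R$ and $(w(C)\sqrt{N(C)})_C$. Each has squared length at most $24m$, which proves the claim in this case.

Now suppose that (A1) holds. We avoid the logarithm by subsampling, in the spirit of Katz and Trevisan [11]. Let $a_e,b_e$ be the first two taxa of $e$, and put
$$B_z(u,w)=\sum_{e:\,z(e)=z}\alpha_e\,u(a_e)\,w(b_e).$$
This sum has $n_z\le\gamma^{-1/6}D$ terms, and $\sum_zn_z\le m$.

Let $U$ contain each taxon independently with probability $p=\gamma^{1/3}$. Obtain $B'_z(u,w)$ by keeping the terms with $a_e,b_e\in U$, multiplying by $p^{-2}$, and truncating the result to $[-n_z,n_z]$. Before truncation its mean is $B_z$. The term of $e$ is correlated only with terms whose block contains $\{z,a_e\}$ or $\{z,b_e\}$, and there are at most $2\gamma D$ of these. So the variance is at most $2\gamma Dn_z/p^2$. Truncation does not increase the distance to $B_z$. Hence, for fixed $u,w$,
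$$\mathbb E_U\sum_z|B'_z-B_z|\le p^{-1}\sqrt{2\gamma Dnm}=\sqrt8\,\gamma^{1/6}m.$$
Apply this to the maximizing $u,w$, which depend on $\xi$ but not on $U$. We obtain
$$\big\|(\alpha_e\xi_{z(e)})_e\big\|_\square\le\mathbb E_U\max_{u,w}\sum_z\xi_zB'_z(u,w)+\sqrt8\,\gamma^{1/6}m .$$
For fixed $U$ there are at most $4^{|U|}$ vectors $(B'_z(u,w))_z$, each of squared length at most $\gamma^{-1/6}Dm$. By the maximal inequality and Jensen's inequality, the first term on the right has expectation at most $\sqrt{3pn\gamma^{-1/6}Dm}=\sqrt{12}\,\gamma^{1/12}m$. $\square$

Let $t_x$ be the cell containing the leaf labeled $x$. For an ordered block $e$, let $t_e$ be the list of its four cells. A *random cell* is a cell chosen with probability equal to its mass.

**Lemma 3.2.** *Fix an admissible task. Let $G:\{1,\dots,k\}^4\to[-1,1]$ have mean zero when its hidden coordinates are independent random cells, whatever the values of its other coordinates. Then*
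$$\mathbb E\,\big\|(G(t_e))_e\big\|_\square=O\big(\gamma^{1/12}+\sqrt{k/n}\big)\,m .$$

*Proof.* We first replace the $t_x$ by independent random cells. To couple the two distributions, start from independent cells. Choose the surplus taxa of each overfull cell uniformly, and distribute them uniformly among the vacancies. The result has the correct cell sizes and is invariant under permuting the taxa, so it has the distribution of $(t_x)$.

The count in a cell of mass $p$ has variance at most $np$. So at most $\sqrt{kn}$ taxa move in expectation, and by symmetry each moves with probability at most $\sqrt{k/n}$. The replacement therefore costs $O(\sqrt{k/n})m$.

If there is no hidden position, then $G=0$. Otherwise, average out the hidden coordinates one at a time. This writes $G$ as a sum of at most three functions, each bounded by 2 and each having mean zero in one hidden coordinate for all values of the other three. It suffices to treat one such function $G'$. Let $z(e)$ be the taxon in its distinguished position.

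Let $Y$ be a uniformly random subset of $V$. Let $F_Y$ consist of those $e\in F$ whose only taxon in $Y$ is $z(e)$. Each $e$ lies in $F_Y$ with probability $1/16$. By convexity, at the cost of a factor 16, we may fix $Y$ and set all coordinates outside $F_Y$ to zero.

Condition on the cells of the taxa outside $Y$. The vectors
$$X_z=\big(G'(t_e)\,\mathbf 1[e\in F_Y,\ z(e)=z]\big)_e\qquad(z\in Y)$$
are then independent and have mean zero. Symmetrization gives $\mathbb E\|\sum_zX_z\|_\square\le2\,\mathbb E\|\sum_z\xi_zX_z\|_\square$. Now condition on all the cells and apply Lemma 3.1. $\square$

### 3.2 Regression

Let $\Phi$ be a $[0,1]$-valued function of four leaves of the unlabeled tree. Call it *$\omega$-coarse* if there is a $[0,1]$-valued function $\Phi_0$ of their cells such that $\mathbb E|\Phi-\Phi_0|\le\omega$ for four independent uniform leaves. Given a task, let $\bar\Phi$ be the average of $\Phi$ over independent uniform leaves in the hidden positions. We write $\Phi(e)$ for the value of $\Phi$ at the leaves labeled by $e$.

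Let $\mathcal K$ be the set of matrices of the form $Z_{RC}=\langle u_R,w_C\rangle\in[0,1]$ with $\|u_R\|,\|w_C\|\le k$. Here $R$ and $C$ range over all tuples of taxa of lengths $|I|$ and $|J|$. Write $Z_e=Z_{R(e)C(e)}$.

**Lemma 3.3.** *Fix an admissible task, and let $\Phi$ be $\omega$-coarse, where $\omega\ge\kappa$. Suppose we are given numbers $y_e=\Phi(e)+\nu_e+r_e$, where $\mathbb E\sum_e|r_e|\le\omega m$. Suppose also that, given the labeling, the $\nu_e$ have mean zero, are at most $1/\theta$ in absolute value, and are independent for different blocks. Then we can compute in polynomial time a matrix $Z\in\mathcal K$ with*
$$\mathbb E\sum_{e\in F}\big(Z_e-\bar\Phi(e)\big)^2=O(\omega)m,\qquad\text{and hence}\qquad\mathbb E\sum_{e\in F}\big|Z_e-\bar\Phi(e)\big|=O(\sqrt\omega)\,m.$$

*Proof.* Minimize $\sum_e(y_e-Z_e)^2$ over $\mathcal K$, up to an additive $\kappa m$. This is a semidefinite program.

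The function $\bar\Phi_0$ depends only on the cells of the row and the column. It therefore defines a matrix $Z^0$ with $Z^0_e=\bar\Phi_0(e)$; in positions of $I\cap J$ we use the cells of the row. To factor $Z^0$, let $w_C$ be the unit vector indexed by the list of cells of $C$, and let $u_R$ list the corresponding values of $\bar\Phi_0$. Then $\|u_R\|\le k^{3/2}$, so rescaling shows that $Z^0\in\mathcal K$. Comparing the objective values of $Z$ and $Z^0$ gives
$$\sum_e(Z_e-Z^0_e)^2\le2\sum_e(y_e-Z^0_e)(Z_e-Z^0_e)+\kappa m.\tag{5}$$
Write
$$y_e-Z^0_e=\big[\Phi(e)-\Phi_0(e)+r_e\big]+\big[\Phi_0(e)-\bar\Phi_0(e)\big]+\nu_e .$$

A random quadruple is within total variation distance $6/n$ of four independent leaves. Since $|Z_e-Z^0_e|\le1$, the first bracket contributes $O(\omega)m$ to (5) in expectation.

By Grothendieck's inequality, each of the other two parts contributes at most $O(k^2)$ times its seminorm. Lemma 3.2 bounds the expected seminorm of the second bracket.

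For $\nu$, note that only $O(\gamma m)$ rows and columns occur in $F$. Under (A1) this follows from $1\le\gamma D=4\gamma m/n$, and under (A2) from $N(S)\ge1/g\ge1/\gamma$. Splitting $F$ into 24 parts and applying the maximal inequality gives $\mathbb E\|\nu\|_\square=O(\sqrt\gamma/\theta)m$.

By (4), these two parts contribute $O(\kappa)m$. Finally, Jensen's inequality gives $\mathbb E\sum_e|\bar\Phi(e)-\bar\Phi_0(e)|=O(\omega)m$. The first claim follows, and the second follows from it by Cauchy–Schwarz. $\square$

Our basic use of the lemma is the following. Let $q$ be one of the three ways to pair the four positions. Let $\Phi_q$ indicate that four leaves are distinct and induce the quartet $q$. By Lemma 2.1, $\Phi_q$ is $6\kappa$-coarse. Put
$$y_e=\big(\mathbf 1[\text{the report of }e\text{ is }q]-\eta/2\big)/\theta .$$
Before the adversary acts, the mean of $y_e$ given the labeling is $\Phi_q(e)$. The adversary changes these numbers by at most $24\gamma m/\theta$ in expected total. So on any admissible task, Lemma 3.3 estimates the three functions $\bar\Phi_q$ with expected total error $O(\sqrt\kappa)m$. We call this *regressing the reports*.

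## 4 Proof of the main result

Choose $\delta$ between $c_0\epsilon^3/2$ and $c_0\epsilon^3$, with $1/\delta$ a multiple of 4, where $c_0$ is a sufficiently small absolute constant. Put
$$\tau=\delta^{12},\qquad\kappa=\tau^8.$$
If fewer than $\epsilon m$ blocks are good, Theorem 1.1 is trivial. Otherwise $n^4\ge\epsilon/\gamma$, because every good block has $N(e)\le\gamma m$. Hence (4) holds when $c_1$ is sufficiently large.

### 4.1 Classifying the blocks

We distinguish five types of blocks. For the first three, the conditions must hold for some ordering $(a,b,c,d)$ of the block $e$.

1. $N(e)\le gN(a,b,c)$ and $N(d)\ge1/g$.
2. $N(a,b,c),N(a,b,d)\le gN(a,b)$ and $1/g\le N(c,d)\le gN(c)$.
3. $N(a,b,c),N(a,b,d)\le gN(a,b)$ and $N(c,d)\le g\min\{N(c),N(d)\}$.
4. $N(x,y)\le gN(x)$ for all distinct $x,y\in e$.
5. (G1) holds.

**Lemma 4.1.** *Every good block has at least one of these types.*

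*Proof.* Let $e$ satisfy (G2), and suppose that it has neither type 1 nor type 4. Then for every triple $S\subset e$ and every $x\in e$,
$$N(S)<N(e)/g\le g^2N(x).$$
Call a pair $\{x,y\}\subset e$ *heavy* if $N(x,y)>g\min\{N(x),N(y)\}$. A heavy pair has $N(x,y)\ge1/g$, and $N(S)<gN(x,y)$ for every triple $S\subset e$.

Since $e$ does not have type 4, it contains a heavy pair. If the complementary pair consists of twins, then that pair is heavy too, and by (G2) the first pair does not consist of twins. So in any case there is a heavy pair $\{a,b\}$ whose complement $\{c,d\}$ is not a pair of twins. Order $c,d$ so that $N(c)\ge N(d)$. Then $N(c,d)\le gN(c)$. The block has type 2 if $\{c,d\}$ is heavy, and type 3 otherwise. $\square$

The algorithm assigns one type to each good block, with a suitable ordering, and treats the five classes separately.

### 4.2 Estimating quartets and profiles

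**Lemma 4.2.** *In polynomial time we can compute, for every good block, a quartet and an estimated profile of one of its triples, with the following property. For all but an expected $O(\delta^3)m$ good blocks, the quartet is that of $T$ and the profile is accurate to within $\delta$.*

*Proof.* When position 4 is the only hidden position, the three functions $\bar\Phi_q$ give the profile of the first three taxa up to $O(1/n)$. When no position is hidden, they are the indicators of the true quartet. In that case, choosing the $q$ with the largest estimate is wrong on $O(\sqrt\kappa)m$ blocks in expectation.

For types 1–3 we regress the reports on the following tasks. Each of them satisfies (A2).

| Type | Task giving profiles | Task giving the quartet |
|---|---|---|
| 1 | $I=J=\{1,2,3\}$ | $I=\{1,2,3\}$, $J=\{4\}$ |
| 2 | $I=\{1,2\}$, $J=\{3\}$ | $I=\{1,2\}$, $J=\{3,4\}$ |
| 3 | $I=\{1,2\}$, $J=\{3\}$, on both $(a,b,c,d)$ and $(a,b,d,c)$ | treated below |

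For each of types 4 and 5, let $F$ contain all orderings of all blocks of that type, and take $I=\{1\}$ and $J=\{2\}$. These tasks satisfy (A2) and (A1), respectively. Two positions are now hidden, and we obtain the profiles in two rounds.

*First round.* Regress the reports for the pairing $ab|cd$. This gives $\hat W\in\mathcal K$ with
$$\mathbb E\sum_{(a,b,c,d)\in F}|\hat W(a,b)-W(a,b)|=O(\sqrt\kappa)m=O(\tau^4)m.\tag{6}$$
Since $F$ is closed under reordering, the same bound holds for any two positions. Put $\varphi_{ab}(z)=W(b,z)-W(a,z)$, and define $\hat\varphi_{ab}$ from $\hat W$ in the same way. By Lemma 2.3, for distinct $a,b,c,z$,
$$\varphi_{ab}(c)-\varphi_{ab}(z)=\begin{cases}\Gamma&\text{if }az|bc,\\0&\text{if }ab|cz,\\-\Gamma&\text{if }ac|bz.\end{cases}\tag{7}$$
So $\mu(a;bc)$ is, up to $O(1/n)$, the mass of the leaves $z$ with $\varphi_{ab}(z)<\varphi_{ab}(c)$. It remains to learn the distribution of $\varphi_{ab}$.

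*Second round.* Let $\psi(x)=\min\{1,\max\{0,x/\tau\}\}$. For each multiple $s$ of $\tau$ in $[-2,2]$, put
$$\Psi_s(a,b,c,d)=\psi\big(s-\varphi_{ab}(d)\big).$$
Up to $O(1/n)$ in mean, $W$ is an average of a $6\kappa$-coarse function. So it is within $O(\kappa)$ in mean of a function of two cells, and $\Psi_s$ is $O(\kappa/\tau)$-coarse.

By (6), the computable numbers $\psi(s-\hat\varphi_{ab}(d))$ differ from $\Psi_s$ by $O(\tau^3)m$ in expected total. Apply Lemma 3.3 to these numbers, with $\nu=0$ and $\omega=O(\tau^3)$. It estimates
$$\bar\Psi_s(a,b)=\mathbb E_z\,\psi\big(s-\varphi_{ab}(z)\big)$$
with expected total error $O(\tau^{3/2})m$. Summed over all $O(1/\tau)$ values of $s$, the error is $O(\sqrt\tau)m$. This last bound therefore holds even if each block uses its own value of $s$, chosen after seeing the data.

For $(a,b,c,d)\in F$, take the largest multiple $s$ of $\tau$ with $s\le\hat\varphi_{ab}(c)-\tau$. Use the estimate of $\bar\Psi_s(a,b)$ as the estimate of $\mu(a;bc)$.

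By (6), all but an expected $O(\tau^3)m$ members of $F$ have $|\hat\varphi_{ab}(c)-\varphi_{ab}(c)|\le\tau$. For these, $\varphi_{ab}(c)-3\tau<s\le\varphi_{ab}(c)$. By (7), $\psi(s-\varphi_{ab}(z))$ then equals the indicator of $az|bc$, unless $z\in\{a,b,c\}$ or the four leaves have $\Gamma\le4\tau$. By Lemma 2.3, such leaves $z$ have expected mass $O(\sqrt\tau)$. Thus all profiles in blocks of types 4 and 5 are estimated with expected total error $O(\sqrt\tau)m$.

*The quartets for types 3–5.* We have estimated the profiles of both $a,b,c$ and $a,b,d$, and hence the number $\Delta=\rho_{ab}(c)-\rho_{ab}(d)$. Replace its estimate by zero if the estimate has absolute value at most $\tau^{1/4}$, and read off the quartet from Lemma 2.2. A mistake requires either an estimation error above $\tau^{1/4}$ or $0<|\Delta|\le2\tau^{1/4}$. By Markov's inequality and Lemma 2.2, the expected number of mistakes is $O(\tau^{1/4})m=O(\delta^3)m$.

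Finally, for every type, Markov's inequality shows that an expected $O(\sqrt\tau/\delta)m=O(\delta^5)m$ blocks have a profile error above $\delta$. $\square$

### 4.3 Constructing a tree from the demands

Apply the rule of Lemma 2.4 to every good block. By Lemmas 2.4 and 4.2, the expected number of incorrect demands is $O(\delta)m$, and the expected number of unsafe demands is $O(\delta^3)m$.

We cluster the taxa separately at each level, following the level-by-level view of hierarchies in [1]. Each clustering uses a semidefinite relaxation with random hyperplane rounding [4, 6]. The pair in a demand must stay together at every higher level, so the rounding errors could accumulate. We prevent this by giving a large weight to the levels at which safety protects the pair.

**Lemma 4.3.** *From these demands we can compute, in polynomial time, a tree $T^*$ that induces the quartets of all but an expected $O(\sqrt\delta\log(1/\delta))m$ of them.*

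*Proof.* For levels $\lambda\le t$, let $\beta_{\lambda t}=1$ if $t<\lambda+4\delta$, and let $\beta_{\lambda t}=1/\delta$ otherwise. For each level $t$, find unit vectors $(v^t_x)_{x\in V}$ minimizing
$$\sum_{\lambda\le t}\beta_{\lambda t}\big(1-\langle v^t_a,v^t_b\rangle\big)+\sum_{\lambda=t}\big(\langle v^t_a,v^t_c\rangle_++\langle v^t_a,v^t_d\rangle_+\big).$$
Both sums run over the demands $(\lambda;a,b;c,d)$, and $x_+=\max\{x,0\}$. Solve each of these semidefinite programs up to an additive $\delta^2m$. Let $S$ be the sum of the resulting values.

To bound $S$, consider the equivalence relation "$x=y$ or $h(x,y)\le t$", and give its classes orthonormal vectors. Summed over all levels, a correct demand costs nothing in this solution. A safe demand costs at most 6, and any demand costs at most $6+\delta^{-2}$. Hence $\mathbb ES=O(\delta)m$.

Let $\ell=\lceil3\ln(1/\delta)\rceil$. At level $t$, cut the vectors by $\ell$ independent random hyperplanes through the origin, obtaining a partition $\Pi_t$ of $V$. Let $P_\lambda$ be the common refinement of the partitions $\Pi_t$ with $t\ge\lambda$. The partitions $P_\lambda$ are nested. Take any rooted binary tree in which all their parts are clades, and let $T^*$ be its unrooted version.

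The tree $T^*$ induces the quartet of the demand $(\lambda;a,b;c,d)$ whenever both of the following hold:

- no $\Pi_t$ with $t\ge\lambda$ separates $a$ from $b$;
- $\Pi_\lambda$ separates $a$ from both $c$ and $d$.

A random hyperplane separates two unit vectors $v,v'$ with probability equal to their angle divided by $\pi$. This is at most $\sqrt{1-\langle v,v'\rangle}$. For each demand, $\sum_{t\ge\lambda}1/\beta_{\lambda t}\le5$. By Cauchy–Schwarz, the expected number of demands failing the first condition is therefore at most
$$\ell\sum_{\text{demands}}\ \sum_{t\ge\lambda}\sqrt{1-\langle v^t_a,v^t_b\rangle}\ \le\ \ell\sqrt{5mS}.$$

If $\langle v,v'\rangle\le1/2$, each hyperplane separates $v$ from $v'$ with probability at least $1/3$. So any two unit vectors remain together with probability at most $(2/3)^\ell+2\langle v,v'\rangle_+$. The expected number of demands failing the second condition is thus at most $2\delta m+2S$. The lemma follows from $\mathbb ES=O(\delta)m$ and Jensen's inequality. $\square$

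By Lemmas 4.2 and 4.3, the expected number of good blocks on which $T^*$ differs from $T$ is $O(\sqrt\delta\log(1/\delta))m$. This is at most $\epsilon m$ when $c_0$ is small enough. The algorithm solves $\mathrm{poly}(1/\epsilon)$ semidefinite programs of polynomial size. This proves Theorem 1.1. $\square$

### 4.4 Consequences

*Proof of Corollary 1.2.* It suffices to show that at most $\epsilon m$ blocks are not good. In case (c), every block satisfies (G1).

In a simple design, at most $ng^{-3}$ blocks contain a taxon of degree below $g^{-3}$. In cases (a) and (b) this number is at most $\gamma m$, which settles (b).

Since $\sum_{y\ne x}N(x,y)=3N(x)$, each taxon has fewer than $3/g$ twins. So at most $2n^2/g^2$ blocks of a simple design are unions of two pairs of twins. In case (a) this is at most $2\gamma m$, and $3\gamma\le\epsilon$. $\square$

*Proof of Theorem 1.3.* Let $\gamma_0=\epsilon^{c_1}$. We shall compute a report for every four-element subset of $V$, with an expected fraction of at most $\gamma_0$ wrong. We then apply Theorem 1.1, with $\eta=0$, to the design of all $\binom n4$ blocks, and regard the wrong reports as adversarial. Every block of this design is $\gamma_0$-good by (G1) once $n\ge4/\gamma_0$.

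Let $\kappa$ be a sufficiently small constant multiple of $\gamma_0^6$. At least half of the blocks of $H$ satisfy (G1), so $n^4\ge1/(2\gamma)$. Hence both (4) and $n\ge4/\gamma_0$ hold when $c_2$ is large enough.

Compute $\hat W$ as in the first round of Lemma 4.2, using the blocks that satisfy (G1). Let $Z^0\in\mathcal K$ be the corresponding matrix from the proof of Lemma 3.3, and put $M_{xy}=(\hat W(x,y)-Z^0_{xy})^2\in[0,1]$. That proof, together with the bound on the number of omitted blocks, gives
$$\mathbb E\,\frac1{12m}\sum_{x\ne y}N(x,y)M_{xy}=O(\kappa).$$

We pass to all pairs as in deterministic matrix completion [9]. The matrix $\hat W-Z^0$ consists of inner products of vectors of length at most $\sqrt2\,k$. Taking tensor squares, $M$ consists of inner products of vectors of length at most $2k^2$. By $\gamma$-uniformity and Grothendieck's inequality, the weighted average above differs from $n^{-2}\sum_{x,y}M_{xy}$ by $O(\gamma k^4)=O(\kappa)$. Since $Z^0$ is within $O(\kappa)$ of $W$ in mean, the expected average of $|\hat W-W|$ over all pairs is $O(\sqrt\kappa)$.

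For each four-element set, report the quartet $ab|cd$ that maximizes $\hat W(a,b)+\hat W(c,d)$. Put $t=\kappa^{1/6}$. By Lemma 2.3, the report is right unless $\Gamma\le t^2$ or one of the six estimates errs by at least $t^2/4$. So the expected fraction of wrong reports is $O(t+\sqrt\kappa/t^2)=O(\kappa^{1/6})$, which is at most $\gamma_0$. $\square$

Finally, consider a fixed labeled tree and $m\ge3n/\gamma^2$ independent uniform blocks, where $n\ge\gamma^{-2}$. After a uniformly random renaming of the taxa, the tree is randomly labeled and independent of the design. Hoeffding's inequality and a union bound over the $4^n$ pairs $A,B$ show that the design is $\gamma$-uniform with probability $1-e^{-\Omega(n)}$.

For taxa $x,y$ of a given block, $\mathbb EN(x)\le1+D$ and $\mathbb EN(x,y)\le1+3D/(n-1)$. By Markov's inequality, the block violates (G1) with probability $O(\gamma^{1/6})$. So the hypotheses of Theorem 1.3 hold with probability $1-O(\gamma^{1/12})$. This gives the reconstruction guarantee of [3] in expectation, with running time polynomial in $1/\epsilon$.

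## 5 Discussion

The random labeling cannot simply be dropped from Theorem 1.1. Take any MQC instance, replace each taxon by $s$ copies, and replace each quartet by its $s^4$ copies. For $s\ge1/g$, every block satisfies (G2). The optimal satisfiable fraction is unchanged, as one sees by choosing a random copy of each taxon. A version of Theorem 1.1 for arbitrary labelings would therefore nearly satisfy every $(1-\gamma)$-satisfiable instance, which is NP-hard under the Unique Games Conjecture [5]. In this sense, the hardness on good designs comes from correlation between the design and the tree.

We do not know whether the condition on twins can be removed for designs with fewer than about $n^2$ blocks. Our method does need it. Suppose that the taxa are matched in pairs and every block is a union of two matched pairs. Exchanging the two taxa of every pair changes no report, but in general it changes the profiles. So in such a design the profiles cannot be recovered at all.

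We have not optimized the exponents of $1/\epsilon$, and they are large. The running time is polynomial, whereas that of [15] is linear for fixed $\epsilon$. It would be interesting to find a linear time algorithm in our model, and to remove the logarithmic factors for designs with very unequal degrees.
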